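# On the residual degrees of freedom needed for null consistency of Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection with the hierarchical uniform model prior when there are $k=O(n)$ regressors, the data come from the intercept only normal model, and the largest model leaves only $d$ residual degrees of freedom. Suppose first that $k\le n-1$ and all $2^k$ models are entertained. For the intrinsic priors, the smallest expected posterior probability of the null model over all full rank designs is $\Pr(\chi^2_d>d\log 2+\log n)+o(1)$. Consistency for every design therefore has a sharp threshold at $d\sim\log n/(1-\log 2)$, whereas $d=1$ suffices for the $g$–prior with $g=n$ and for the Zellner–Siow prior. When $k\ge n-1$ the class has to be truncated, and the threshold for the intrinsic priors becomes $n^{1/4}(\sqrt n+k-n+1)^{1/2}$, up to logarithmic factors. When $k/n\to c>1$ it is $n^{3/4}$, up to such factors, for all three priors.

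**Key words:** Bayes factor, consistency in the class of linear models, $g$–priors, intrinsic priors, saturated and supersaturated designs, tight frames, variable selection.

## 1 Introduction

Screening experiments often involve about as many regressors as observations (Box and Meyer, 1986), and sometimes more. The largest models then leave few degrees of freedom for the error. We ask how many must be left for an objective Bayesian procedure to recognize that none of the regressors matters.

For one pair of nested models, Moreno, Girón and Casella (2010) described the Bayes factor for intrinsic priors when the number $k$ of regressors is proportional to $n$. Moreno et al. [15] passed to the class of all $2^k$ models. They state that, under the hierarchical uniform prior, the posterior probability of a true null model tends to one if $n/k\to s>1$. They also find that the pairwise advantage of intrinsic priors over the Zellner–Siow prior is greatest when $n/k\to1$, a case that their theorem on the class leaves out. Moreno, Girón and Casella (2015) later stated consistency for $k=O(n)$ in general.

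Other consistency results keep nearly saturated models out of play. They bound the model dimension by $o(n)$ (Rossell, 2018) or penalize it heavily (Castillo et al., 2015; Yang and Womack, 2019). Berger et al. (2016) deal with saturated and singular models, whose Bayes factors equal one. Berger, García-Donato and Pericchi (2026) warn that the hierarchical uniform prior gives too much weight to the largest models.

We determine where consistency under the null is lost, in the worst case over designs, with no condition on eigenvalues or correlations. For the intrinsic priors the answer is about $3.26\log n$ residual degrees of freedom when the design has full rank, so the statement for $k=O(n)$ needs a qualification. When $k/n\to c>1$ the answer is $n^{3/4}$, up to logarithmic factors.

The proofs treat the average Bayes factor of a given dimension as the likelihood ratio of a detection problem. The use of tests and second moments for such problems is classical (see Ingster et al., 2010). For an orthogonal design the problem is a scale invariant version of the variance contamination model (Arias-Castro and Huang, 2018). The new steps are a test that works for an arbitrary design, and a second moment calculation showing that its rate is optimal for tight frames.

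## 2 Background

Consider the normal linear model with an intercept, $k$ potential regressors and unknown variance. Put $N=n-1$. After centering, we regard the response $y$ and the regressors $x_1,\dots,x_k$ as vectors of $\mathbb R^N$, and we write $X=(x_1,\dots,x_k)$ and $u=y/\|y\|$. For $\gamma\subset\{1,\dots,k\}$, let $H_\gamma$ be the projector on the span $V_\gamma$ of $\{x_l:l\in\gamma\}$, and let $R_\gamma=I-H_\gamma$. The intercept only model is $M_0$.

The class $\mathfrak M$ consists of the models with at most $J\le\min(k,N)$ regressors. Its largest models leave
$$d=N-J$$
residual degrees of freedom. A design is *admissible* if any $J$ columns of $X$ are linearly independent.

For $|\gamma|=j$, the Bayes factor against $M_0$ under the $g$–prior is
$$B_\gamma(g)=\frac{(1+g)^{(N-j)/2}}{(1+g\,u^\top R_\gamma u)^{N/2}}.\tag{1}$$
The three Bayes factors of [15] have the form $B_\gamma=\int B_\gamma(g)\,\Pi_j(dg)$:

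- $B^{g=n}$, for which $g=n$;
- the Zellner–Siow factor $B^{Mix}$, for which $g=n/\chi^2_1$;
- the factor for intrinsic priors $B^{IP}$, for which $g=n/\{(j+2)\sin^2\varphi\}$ with $\varphi$ uniform on $(0,\pi/2)$.

In all three cases
$$\Pi_j(g<1/2)\le2e^{-n},\qquad \int g^{-j/2}\,\Pi_j(dg)\le\Big(\frac{j+2}{n}\Big)^{j/2}.\tag{2}$$

The hierarchical uniform prior is uniform on the dimension, and uniform on the models of each dimension (Scott and Berger, 2010). Let $\bar B_j$ and $\bar B_j(g)$ be the averages of $B_\gamma$ and $B_\gamma(g)$ over $|\gamma|=j$. Then
$$\Pr(M_0\mid y,X)=\frac1{1+\mathcal S},\qquad \mathcal S=\sum_{j=1}^J\bar B_j .$$

Under $M_0$ the direction $u$ has the uniform law $P_0$. The function (1) is the density, relative to $P_0$, of the law $P_{\gamma,g}$ of the direction of a $\mathcal N(0,I+gH_\gamma)$ vector. Writing $P_{j,g}$ for the average of these laws over $|\gamma|=j$, we have for every event $\mathcal A$
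$$E_0[\bar B_j(g);\mathcal A]=P_{j,g}(\mathcal A).\tag{3}$$

**Definition 1.** Let $\mathcal P_n=\inf_XE_0\Pr(M_0\mid y,X)$, where the infimum is over admissible designs. A procedure is *consistent under $M_0$ for every design* if $\mathcal P_n\to1$.

## 3 Consistency in the class $\mathfrak M$ near saturation

**Theorem 1.** *Let $1\le k\le n-1$ be any sequence and let $\mathfrak M$ contain all $2^k$ models, so that $d=n-1-k$. Under the hierarchical uniform prior the following hold.*

*(i) For $B^{g=n}$ and $B^{Mix}$, we have $\mathcal P_n\to1$ if $d\ge1$, and $\Pr(M_0\mid y,X)\le1/2$ if $d=0$.*

*(ii) For $B^{IP}$, with the convention $\chi_0^2=0$,*
$$\mathcal P_n=\Pr\big(\chi^2_d>d\log2+\log n\big)+o(1).$$
*Orthogonal designs attain the infimum up to $o(1)$.*

By part (ii), the intrinsic procedure is consistent under $M_0$ for every design if and only if
$$\frac{(1-\log2)\,d-\log n}{\sqrt{\log n}}\longrightarrow\infty .$$
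The reason is as follows. When $d$ is of order $\log n$, the full model has a Bayes factor close, on the logarithmic scale, to $2^{d/2}\exp(-\chi_d^2/2)$. In an orthogonal design about $\sqrt n$ further dimensions have average Bayes factors of the same size. No design has more than $\sqrt n$ such dimensions, up to logarithmic factors.

The same argument tells how much the model prior must be changed to remove the problem.

**Corollary 1.** *In the setting of Theorem 1, let the regressors be included independently with a common probability that has a $\mathrm{Beta}(1,\beta)$ prior. If $\beta>2$, then $\mathcal P_n\to1$ for all three Bayes factors and all $d\ge0$. If $1\le\beta<2$ and $d=0$, then $\mathcal P_n\to0$ for $B^{IP}$.*

The $\mathrm{Beta}(1,2)$ prior examined by Berger, García-Donato and Pericchi (2026) is thus the borderline case.

When $k\ge N$ the regressors may span the whole space, and no direction is common to the residuals of all models. Many more degrees of freedom are then needed.

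**Theorem 2.** *Let $N\le k\le C_0N$ for a fixed $C_0$, use the hierarchical uniform prior, and put*
$$d_*=n^{1/4}\big(\sqrt n+k-N\big)^{1/2}.$$
*There is an absolute constant $c_1$ for which the following hold.*

*(i) If $d\ge d_*(\log n)^{c_1}$, then $\mathcal P_n\to1$ for all three Bayes factors.*

*(ii) If $d\le d_*/(\log n)^4$, then $\mathcal P_n\to0$ for $B^{IP}$. The same is true for $B^{g=n}$ and $B^{Mix}$ when $k-N\ge\sqrt n$.*

In particular, if $k/n\to c>1$ and $d\asymp n^a$ with $a<1$, all three procedures are consistent under $M_0$ for every design when $a>3/4$, and none is when $a<3/4$.

The theorems rest on three lemmas, which concern small, intermediate and nearly saturated models. For a model dimension $j$ we write
$$\nu=N-j,\qquad h=k-j .$$

**Lemma 1.** *If $k\le C_0N$, the sum of $\bar B_j$ over $1\le j\le\min(J,n/\log^2n)$ tends to zero in $P_0$–probability, uniformly over admissible designs, for all three Bayes factors.*

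**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $N\le k\le C_0N$, with $N$ large in terms of $C_0$, and suppose that*
$$N/\log^3N\le j<N,\qquad \nu^2/h\ge\sqrt N(\log N)^{c_0}.$$
*For any design in which any $j$ columns are linearly independent, there is a set $\mathcal R_j$ such that $P_0(\mathcal R_j)\le N^{-3}$ and $P_{j,g}(\mathcal R_j^c)\le N^{-3}$ for all $g\ge1/2$.*

**Lemma 3.** *Let $N\le k\le C_0N$, and let the rows of $X$ be an orthonormal basis of a uniformly distributed $N$–dimensional subspace of $\mathbb R^k$. Then $E|\bar B_j(g)-1|\to0$, the expectation being over $X$ and $u\sim P_0$, uniformly in each of the following ranges:*

*(i) $\nu\ge0$, $h\le2\sqrt N/\log N$ and $0\le g\le2$;*

*(ii) $1\le\nu\le h/\log^2N$, $\ \nu^2/h\le\sqrt N/\log^2N$ and $0\le g\le N^2$.*

The design of Lemma 3 is a tight frame, that is, $XX^\top=I$. It is orthogonal when $k=N$. All proofs are in the Appendix.

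## 4 Concluding remarks

Table 1 collects the thresholds.

| Number of regressors | $B^{g=n}$ and $B^{Mix}$ | $B^{IP}$ |
|---|---|---|
| $k\le N$, all $2^k$ models | $1$ | $\log n/(1-\log2)$ |
| $0\le k-N<\sqrt n$, truncated class | at most $n^{1/2}$ | $n^{1/2}$ |
| $\sqrt n\le k-N=O(n)$, truncated class | $n^{1/4}(k-N)^{1/2}$ | $n^{1/4}(k-N)^{1/2}$ |
| $k/n\to c>1$, truncated class | $n^{3/4}$ | $n^{3/4}$ |

**Table 1** Residual degrees of freedom needed for consistency under $M_0$ for every design, with the hierarchical uniform prior. The last three rows hold up to logarithmic factors.

The pairwise advantage of the intrinsic priors at $n/k\to1$ is compatible with null consistency in the whole class, at the price of a logarithmic number of residual degrees of freedom. When consistency fails, it fails badly. The proofs show that the posterior probability lost by $M_0$ goes to models with $n-o(n)$ regressors, all of them spurious.

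Collinearity is not the cause. To the accuracy of the theorems, the least favourable designs are the orthogonal ones and the tight frames.

The results concern normal errors and sampling from $M_0$. We have not determined the logarithmic factors in Theorem 2, nor the exact order for $B^{g=n}$ and $B^{Mix}$ in the second row of the table.

## Appendix: Proofs

We take the error variance equal to one. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Constants $c,C$ may depend on $C_0$.

### A.1 Proof of Lemma 1

Since $\Pr(\chi_j^2>x)\le2^{j/2}e^{-x/4}$, with probability tending to one we have $\|y\|^2\ge N/2$ and $y^\top H_\gamma y\le10|\gamma|\log n$ for all $\gamma$. On this event, every $\gamma$ of size $j\le n/\log^2n$ satisfies
$$\frac{u^\top H_\gamma u}{u^\top R_\gamma u}\le\frac{40j\log n}{N}.$$
Under $P_{\gamma,g}$ the left side has the law of $(1+g)\chi_j^2/\chi^2_{N-j}$. Moreover,
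$$\Pr(\chi_j^2\le x\chi^2_{N-j})\le\frac{(x/2)^{j/2}E(\chi^2_{N-j})^{j/2}}{\Gamma(j/2+1)}\le\Big(\frac{exN}{j}\Big)^{j/2}.$$
By (2) and (3), the expectation of the sum over the event where all these inequalities hold is at most
$$\sum_{1\le j\le n/\log^2n}\Big(\frac{40e(j+2)\log n}{n}\Big)^{j/2}\le\sum_{j\ge1}\Big(\frac C{\log n}\Big)^{j/2}\to0.\qquad\square$$

### A.2 Proof of Lemma 2

Put $L=\log N$ and $\Lambda=\nu^2/h\ge\sqrt N L^{c_0}$. Note that $h\ge\nu\ge\Lambda$. The symbol $\lesssim$ hides constants and powers of $L$ that do not depend on $c_0$, which is chosen last. "Whp" means with failure probability smaller than every power of $1/N$.

Let $\gamma$ contain each index independently with probability $\theta=j/k\ge1/(C_0L^3)$. Since $\Pr(|\gamma|=j)\ge1/(k+1)$, what holds whp for $\gamma$ also holds whp for a uniform subset of size $j$. Put
$$\xi_l=\theta-1\{l\in\gamma\},\quad\sigma^2=\theta(1-\theta),\quad a=\frac\nu N,\quad\alpha=\frac a{1-\theta},\quad\Delta=R_\gamma-aI .$$
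Then $\max(a,\nu/h)\le\alpha\le1$. When $|\gamma|=j$, the law $P_{\gamma,g}$ is that of the direction of $y\sim\mathcal N(0,\Sigma)$, where
$$\Sigma=I-\eta\Delta,\qquad\eta=\frac g{1+g(1-a)}.\tag{4}$$
Here $\operatorname{tr}\Sigma=N$, $\|\Sigma\|\le L^3$, and $\eta\ge1/3$ for $g\ge1/2$.

We use two concentration facts, both with $q=L^2$.

**(a)** A polynomial $F$ of degree at most four in Gaussian variables satisfies $\|F-EF\|_q\le q^2\operatorname{sd}(F)$ (Janson, 1997, Theorem 5.10). Hence $|F-EF|\le eL^4\operatorname{sd}(F)$ whp. In particular $s=\|y\|^2/N$ satisfies $|s-1|\lesssim N^{-1/2}$ whp, both for $\Sigma=I$ and for (4).

**(b)** For a function $F$ of independent variables, let $F^{(l)}$ be its value when the $l$th variable is resampled, and let $E'$ average over the resampling. Then
$$\|F-EF\|_q\le C\sqrt q\,\Big\|\Big(\sum_lE'(F-F^{(l)})^2\Big)^{1/2}\Big\|_q$$
(Boucheron et al., 2013, Theorem 15.5). Suppose that adding or removing one index changes $F(\gamma)$ by at most $D(\gamma)$. The sum is then at most $D^2(h+|\gamma^c|)$, and $|\gamma^c|$ is binomial with mean $h$. Hence $|F-EF|\lesssim\sqrt h\,\|D\|_{2q}$ whp.

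Adding or removing one index changes $R_\gamma$ by a projector of rank at most one.

**Case 1: $\|E\Delta\|_1\ge\Lambda/L^{10}$.** Let $K=\operatorname{sign}(E\Delta)$ and $K_0=K-(\operatorname{tr}K/N)I$. By (b) with $D=1$, we have $\operatorname{tr}(K\Delta)\gtrsim\Lambda$ whp. The form $y^\top K_0y$ has mean zero under the null and mean $-\eta\operatorname{tr}(K\Delta)$ under (4). Its standard deviation is at most $3\|\Sigma\|\sqrt N$. By (a), the set
$$\mathcal R_j=\{Nu^\top K_0u\le-L^5\sqrt N\}$$
has the required properties when $c_0$ is large.

**Case 2: $\|E\Delta\|_1<\Lambda/L^{10}$.** Let $\bar R=ER_\gamma$, and let $P$ be its spectral projector for the interval $[a/2,3a/2]$. The range of $P$ has codimension at most
$$2\|E\Delta\|_1/a\le2N\alpha/L^{10}.\tag{5}$$
Define the positive semidefinite matrices
$$A_l=P\,E(R_{\gamma\setminus\{l\}}-R_{\gamma\cup\{l\}})\,P ,$$
so that $E(\xi_lPR_\gamma P)=\sigma^2A_l$. For a unit vector $v$, Bessel's inequality gives $\sigma^2\sum_l\|A_lv\|^2\le E\|PR_\gamma Pv\|^2\le3a/2$. Thus
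$$\sum_lA_l^2\preceq\frac{3\alpha}{2\theta}I.\tag{6}$$

*Step 1: at least half of the $A_l$ have a large eigenvalue.* Let $\lambda=\alpha/L^3$ and $U=\{l:\|A_l\|\ge\lambda\}$. We claim that $|U|\ge k/2$.

Suppose not, and put $\rho=\alpha/L^8$. Form $\tilde\gamma$ by keeping each element of $\gamma\setminus U$ independently with probability $\rho/\theta$. Then $E(\xi_l\mid\tilde\gamma)=0$ for $l\in U$, while for $l\notin U$
$$E(\xi_l\mid\tilde\gamma)=-\frac{1-\theta}{1-\rho}\big(1\{l\in\tilde\gamma\}-\rho\big).$$
This variable has variance $\kappa\sigma^2$, where $\kappa=(1-\theta)\rho/\{\theta(1-\rho)\}$. Expand $PR_\gamma P$ in the orthogonal products $\prod_{l\in S}\xi_l$ and condition on $\tilde\gamma$. This gives
$$PE(R_\gamma\mid\tilde\gamma)P=P\bar RP-\frac{1-\theta}{1-\rho}Z+\mathcal E,\qquad Z=\sum_{l\notin U}\big(1\{l\in\tilde\gamma\}-\rho\big)A_l .\tag{7}$$
The remainder $\mathcal E$ collects the terms with $|S|\ge2$, so
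$$E\|\mathcal E\|_F^2\le\kappa^2E\|PR_\gamma P\|_F^2\le\tfrac32\kappa^2\nu\le\frac{6a^2\rho k}{\theta^2L^8}=o(a^2\rho k).\tag{8}$$

The summands of $Z$ have norm at most $\lambda$. By (6), the sum of their second moments has norm $v_Z\le C\alpha^2/L^5$. The matrix Bernstein inequality (Tropp, 2012) states that
$$\Pr(\|Z\|\ge x)\le2N\exp\{-x^2/(2v_Z+2\lambda x/3)\},$$
so $\|Z\|\le\alpha/8$ whp.

With probability tending to one we also have $\dim V_{\tilde\gamma}\ge\min(|\tilde\gamma|,j)\ge\rho k/3$. By (5), the space $V_{\tilde\gamma}\cap\operatorname{range}P$ then has dimension at least $\rho k/4$. The left side of (7) vanishes on this space, because $\tilde\gamma\subset\gamma$. Every unit vector $v$ in it therefore satisfies $-v^\top\mathcal Ev\ge a/4$. Hence $\|\mathcal E\|_F^2\ge a^2\rho k/64$ with probability tending to one. This contradicts (8) and proves the claim.

*Step 2: directions with unequal variances.* From now on the indices $i,l$ range over $U$. Let $w_l$ be a top unit eigenvector of $A_l$. It lies in the range of $P$, and by (6)
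$$A_l\succeq\lambda w_lw_l^\top,\qquad\sum_lw_lw_l^\top\preceq K_1I,\qquad K_1=\frac{3\alpha}{2\theta\lambda^2}\lesssim\frac1\alpha .$$
Put $\Gamma_{il}=(w_i^\top w_l)^2$ and $\omega_i=(\sum_l\Gamma_{il}^2)^{-1/2}\le1$. Since $2\omega_i\omega_l\le\omega_i^2+\omega_l^2$,
$$\sum_{i,l}\omega_i\omega_l\Gamma_{il}^2\le k.\tag{9}$$
Define
$$\phi_i=w_i^\top\Delta w_i,\qquad\zeta_i=\sum_l\Gamma_{il}\xi_l,\qquad F=\sum_i\omega_i\zeta_i\phi_i,\qquad G=\sum_i\omega_i\zeta_i^2 .$$
With $\mu=\sigma^2\sum_i\omega_i^{-1}\ge\theta h/2$, we have
$$EG=\mu,\qquad EF=\sigma^2\sum_{i,l}\omega_i\Gamma_{il}\,w_i^\top A_lw_i\ge\lambda\mu .$$

Adding or removing one index changes $F$ and $G$ by at most $K_1(1+2\max_i|\omega_i\zeta_i|)$. By Hoeffding's inequality the maximum has $2q$–norm $\lesssim1$. By (b), both $F$ and $G$ deviate from their means by $\lesssim\sqrt h/\alpha$ whp. This is negligible beside $\lambda\mu\gtrsim\alpha h$, because
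$$\alpha^2\sqrt h\ge\Lambda/\sqrt h\ge cL^{c_0}.$$
Thus $F\ge\lambda\mu/2$ and $G\le2\mu$ whp. The Cauchy–Schwarz inequality gives
$$\sum_i\omega_i\phi_i^2\ge F^2/G\gtrsim\alpha^2h\ge\Lambda\quad\text{whp}.\tag{10}$$

*Step 3: the test.* Let
$$Q(y)=\sum_i\omega_i\{(w_i^\top y)^4-6(w_i^\top y)^2+3\},\qquad Q_2(y)=\sum_i\omega_i\{(w_i^\top y)^2-1\}.$$
For $y\sim\mathcal N(0,\Sigma)$ put $b_i=w_i^\top\Sigma w_i-1$ and $m=\sum_i\omega_ib_i^2$. By (9),
$$\sum_{i,l}\omega_i\omega_l(w_i^\top\Sigma w_l)^4=\Big\|(\Sigma^{1/2})^{\otimes4}\sum_i\omega_iw_i^{\otimes4}\Big\|_F^2\le\|\Sigma\|^4k .$$
The Hermite expansion gives $EQ=3m$. Together with the Cauchy–Schwarz inequality, it also gives
$$\begin{aligned}\operatorname{Var}Q&=24\sum_{i,l}\omega_i\omega_l(w_i^\top\Sigma w_l)^4+72\sum_{i,l}\omega_i\omega_lb_ib_l(w_i^\top\Sigma w_l)^2\\&\le24\|\Sigma\|^4k+72\|\Sigma\|^2m\sqrt k .\end{aligned}$$
In the same way, $|EQ_2|\le\sqrt{km}$ and $\operatorname{Var}Q_2\lesssim k^{3/2}$. Now
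$$s^2Q(\sqrt Nu)=Q(y)-6(s-1)Q_2(y)+3(s-1)^2\sum_i\omega_i ,$$
and by (a) the last two terms are $\lesssim\sqrt m+N^{1/4}$ in absolute value whp.

Take $\mathcal R_j=\{Q(\sqrt Nu)\ge L^5\sqrt k\}$. Under the null $m=0$, and (a) shows that $u\notin\mathcal R_j$ whp. Under (4), for $\gamma$ satisfying (10), we have $m=\eta^2\sum_i\omega_i\phi_i^2\gtrsim\sqrt NL^{c_0}$. For large $c_0$, (a) then gives $Q(y)\ge2m$, and so $u\in\mathcal R_j$, whp. $\square$

### A.3 Proof of Lemma 3

Put $f=k-N$, so that $h=f+\nu$. Realize the row space of $X$ as $\ker G^\top$, where $G$ is a $k\times f$ standard Gaussian matrix, and identify $\mathbb R^N$ with this space through $X^\top$. The range of $R_\gamma$ becomes $\ker G^\top\cap\mathbb R^{\gamma^c}$. It has dimension $\nu$ almost surely, so the design is admissible.

Let $\gamma_1,\gamma_2$ be independent uniform subsets of size $j$, with residual projectors $R_1,R_2$. Put $A=\gamma_1^c\cap\gamma_2^c$ and $t=|A|$. The variable $t$ is hypergeometric with mean $t_0=h^2/k$, and its exponential moments are bounded by the binomial ones (Hoeffding, 1963).

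Let $\Sigma_\gamma\prec2I$ be a positive multiple of $I+gH_\gamma$. Passing from $y$ to $u$ cannot increase the $\chi^2$ divergence. Hence a Gaussian integration gives
$$E\bar B_j(g)^2\le E\Psi,\qquad\Psi=\det\{I-(\Sigma_{\gamma_1}-I)(\Sigma_{\gamma_2}-I)\}^{-1/2}.$$
Since $E\bar B_j(g)=1$, it suffices to prove that $E\Psi\le1+o(1)$.

**Range (i).** Take $\Sigma_\gamma=I-\frac g{1+g}R_\gamma$. The product $R_1R_2$ has rank at most $t$, so $\Psi\le(5/9)^{-t/2}\le2^t$. Finally, $E2^t\le\exp(h^2/k)\to1$.

**Range (ii).** Put $\varepsilon=\nu/h$ and $L=\log N$. The hypotheses give
$$\varepsilon\le L^{-2},\qquad\varepsilon^2\sqrt{t_0}\le L^{-2},\qquad\nu^4/N^3\to0.\tag{11}$$
Take $\Sigma_\gamma$ as in (4), with $a=\nu/N$. Let $z_1,\dots,z_\nu\in[0,1]$ be the squared cosines of the principal angles between the ranges of $R_1$ and $R_2$, and put $T_p=\sum_iz_i^p$. Computing in each principal plane gives
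$$\Psi^{-2}=\{1+\eta^2a(1-a)\}^{2\nu}(1-\eta^2a^2)^{N-2\nu}\prod_i(1-\tau z_i),$$
where $\tau=\eta^2/\{1+\eta^2a(1-a)\}^2\le1-N^{-3}$. The logarithm of the product of the first two factors is $\tau\nu a+\tau^2\nu a^2+O(\nu a^3)$. Therefore
$$2\log\Psi\le\mathcal T-\tau\nu a-\tau^2\nu a^2+o(1),\qquad\mathcal T=\tau T_1+\tfrac12\tau^2T_2+CLT_3 .\tag{12}$$

We also have $\Psi\le2N^{3\nu/2}=e^{o(h)}$, so events of probability $e^{-ch}$ may be discarded. Since $h/k$ is bounded away from one, Hoeffding's inequality lets us assume that $t\le(1-c)h$. We fix such a $t$. For $t=0$ all the $T_p$ vanish and the estimates below are trivial, so let $t\ge1$.

*Step 1: the law of the angles.* The nonzero $z_i$ are the nonzero eigenvalues of $Q_1Q_2$, where $Q_r$ is the $A\times A$ block of $R_r$. With subscripts of $G$ selecting rows,
$$Q_r=I-G_A\big(G_A^\top G_A+G_{\gamma_r^c\setminus A}^\top G_{\gamma_r^c\setminus A}\big)^{-1}G_A^\top .$$
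Rotate the row space of $G_A$ to the first $t$ coordinates, and eliminate the other $f-t$ by a Schur complement. The second Gram matrix becomes a Wishart matrix with $(h-t)-(f-t)=\nu$ degrees of freedom. Thus, jointly in law for $r=1,2$,
$$Q_r=I-W^{1/2}(W+Z_rZ_r^\top)^{-1}W^{1/2}=Y_rY_r^\top .$$
Here $W=G_AG_A^\top$, the $Z_r$ are $t\times\nu$ standard Gaussian matrices independent of each other and of $W$, and
$$Y_r=\Xi_r(I+\Xi_r^\top\Xi_r)^{-1/2},\qquad\Xi_r=W^{-1/2}Z_r .$$
The $z_i$ are the squared singular values of $Y_1^\top Y_2$.

Since $f-t\ge ch$, we have $\Pr(h\|W^{-1}\|>Cx)\le x^{-ch}$ for $x\ge1$ (Halko et al., 2011, Proposition A.3). So $h\|W^{-1}\|$ has bounded moments of each fixed order. Also, the event
$$\mathcal G=\{\|W^{-1}\|\le C/h,\ \|Z_1\|\le C\sqrt h,\ \|Z_2\|\le C\sqrt h\}$$
fails with probability at most $e^{-ch}$.

By rotation invariance, the law of the $z_i$ is unchanged if $W^{-1/2}$ is replaced by the diagonal matrix of inverse singular values of $G_A$. Truncate these singular values from below at $\sqrt{h/C}$, and project each $Z_r$ on the operator norm ball of radius $C\sqrt h$. Nothing changes on $\mathcal G$.

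After truncation, $\Xi_r$ is a $C/\sqrt h$–Lipschitz function of $(G_A,Z_r)$ in Frobenius norm. The map $\Xi_r\mapsto Y_r$ is 1–Lipschitz, and $\|Y_r\|\le1$. Hence the truncated versions of $\sqrt{T_1}$ and $\sqrt{\mathcal T}$ have Lipschitz constants
$$C/\sqrt h\quad\text{and}\quad C\sqrt{L/h},\tag{13}$$
respectively. Truncation changes the moments used below by $O(\varepsilon^2)$.

*Step 2: the mean of $T_1$.* Put $\Omega_r=(W+Z_rZ_r^\top)^{-1}$, $\ \mathcal K=E\operatorname{tr}\Omega_1\Omega_2$ and $b=1-t/h$. The matrix $\Omega_r^{-1}$ is a sum of $h$ Gaussian terms $vv^\top$, of which $f$ are common to $r=1,2$.

If $\Omega_r^-$ is the inverse with one term omitted, then $\Omega_rv=\Omega_r^-v/(1+v^\top\Omega_r^-v)$. The factor $1/(1+v^\top\Omega_r^-v)$ has the $\mathrm{Beta}((h-t)/2,t/2)$ law, so it equals $b$ up to $O(\sqrt t/h)$ in mean square. Omitting a term changes $\mathcal K$ by $O(h^{-2})$.

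Apply this to the identities
$$\operatorname{tr}\Omega_2=\sum_vv^\top\Omega_2\Omega_1v,\qquad T_1=\sum_{v_1,v_2}(v_1^\top\Omega_1v_2)(v_2^\top\Omega_2v_1),$$
where $v$ runs over the $h$ vectors in $\Omega_1^{-1}$ and $v_r$ over the columns of $Z_r$. After the omissions, each numerator has mean $\mathcal K+O(h^{-2})$ and root mean square $O(t/h^2)$. Hence
$$\frac t{h-t-1}=(fb^2+\nu b)\mathcal K+O(\sqrt t/h),\qquad ET_1=\nu^2b^2\mathcal K+O(\varepsilon^2\sqrt t).$$
Eliminating $\mathcal K$ gives
$$ET_1=\mu(t)+O(\varepsilon^2\sqrt t),\qquad\mu(t)=\frac{\nu^2t}{h^2-ft}.\tag{14}$$
Note that $\mu(t_0)=\nu^2/(k-f)=\nu a$, which is exactly the centering in (12). Also $|\mu(t)-\nu a|\le C\varepsilon^2|t-t_0|$. By (13) and the Gaussian Poincaré inequality, $\operatorname{Var}T_1=O(\varepsilon^2)$.

*Step 3: the means of $T_2$ and $T_3$.* Condition on a $W$ with $\|W^{-1}\|\le C/h$, and rotate so that $W^{-1}=\operatorname{diag}(\kappa_i)$. Drop the subscript $r$, and let $\mathsf z_i\in\mathbb R^\nu$ be the rows of $Z$. Then
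$$Q_{il}=\sqrt{\kappa_i\kappa_l}\,\mathsf z_i^\top S^{-1}\mathsf z_l,\qquad S=I+\sum_i\kappa_i\mathsf z_i\mathsf z_i^\top .$$
Put $\bar s=1+\sum_i\kappa_i\le C$ and $q_i=\kappa_i\nu/\bar s\le C\varepsilon$.

Let $S_-$ be $S$ with the terms $i$ and $l$ omitted. Its mean is $(\bar s-O(1/h))I$, and $E\|S_--ES_-\|_F^2=O(\nu\varepsilon)$. Since $S_-\succeq I$, Taylor's formula gives
$$E\operatorname{tr}S_-^{-p}=\nu\bar s^{-p}(1+O(\varepsilon)),\qquad p=1,2.$$
By the Woodbury formula, $Q_{ii}=x/(1+x)$ with $x=\kappa_i\mathsf z_i^\top S_-^{-1}\mathsf z_i$, and $|Q_{il}|\le\sqrt{\kappa_i\kappa_l}\,|\mathsf z_i^\top S_-^{-1}\mathsf z_l|$ for $i\ne l$. With $\delta=\varepsilon+1/\nu$, it follows that
$$EQ_{ii}\ge(1-C\varepsilon)q_i,\qquad EQ_{ii}^2\le(1+C\delta)q_i^2,\qquad EQ_{il}^2\le(1+C\varepsilon)q_iq_l/\nu .$$

Given $W$, the matrices $Q_1,Q_2$ are independent, and their law is invariant under sign changes of the coordinates. So $E(T_1\mid W)=\sum_i(EQ_{ii})^2$ and
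$$\begin{aligned}E(T_2\mid W)&=\sum_i(EQ_{ii}^2)^2+\sum_{i\ne l}\big\{2E(Q_{ii}Q_{ll})\,EQ_{il}^2+(EQ_{il}^2)^2\big\}\\&\le\frac2\nu E(T_1\mid W)^2+O\Big(t\varepsilon^4+\frac{\delta t^2\varepsilon^4}\nu\Big).\end{aligned}$$
The error term is $O(t\varepsilon^4+\varepsilon^2)$. Together with Step 2 this yields
$$ET_2\le2\mu(t)^2/\nu+O(\varepsilon^2\sqrt t+t\varepsilon^4).\tag{15}$$

Next, $T_3\le\min(t,\nu)\|Z_1^\top W^{-1}Z_2\|^6$. Since $W^{-1}Z_1$ has rank at most $\nu$, conditioning on it shows that $E\|Z_1^\top W^{-1}Z_2\|^6\le C\nu^3(t+\nu)^3/h^6$. Therefore
$$ET_3\le Ct\varepsilon^4.\tag{16}$$

*Step 4: the exponential moment.* If $F$ is a Lipschitz function of a standard Gaussian vector, with constant $\lambda<1$, then
$$E\exp(F^2/2)\le\exp\{EF^2/(2-2\lambda^2)\}$$
(Aida et al., 1994). Apply this to the truncated $\sqrt{\mathcal T}$. By (12)–(16),
$$2\log E(\Psi1_{\mathcal G}\mid t)\le\tau\{\mu(t)-\nu a\}+\tau^2\,\frac{\mu(t)^2-(\nu a)^2}\nu+C\big(\varepsilon^2\sqrt t+Lt\varepsilon^4+L\varepsilon^2\big)+o(1).$$
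By (11), the right side is at most $C\varepsilon^2|t-t_0|+o(1)$.

For each fixed real $x$, the binomial bound gives $E\exp\{x\varepsilon^2(t-t_0)\}\le\exp(x^2\varepsilon^4t_0)\to1$. Thus $\exp(C\varepsilon^2|t-t_0|)$ tends to one in probability and is uniformly integrable. Hence $E\Psi\le1+o(1)$. $\square$

### A.4 Proofs of Theorem 1 and Corollary 1

If $d=0$, the full model has Bayes factor one, which gives the last claim of (i). By passing to subsequences we may treat each range of $k$ and $d$ separately. Write $p_n=\Pr(\chi_d^2>d\log2+\log n)$. Then $p_n\to1$ if $d\ge\log^2n$, and $p_n\to0$ if $d\le\log n$.

*Reduction to the largest models.* If $k\le n/\log^2n$, Lemma 1 proves the theorem. Otherwise put $m=k-j$ and $m_1=\sqrt k(\log k)^{c_0}$. Let $\tilde u$ be the direction of the projection of $y$ on the span of all the regressors.

Apply Lemma 2 to $\tilde u$ in this $k$–dimensional space, where $\nu=h=m$. It covers all $j>n/\log^2n$ with $m\ge m_1$. With $P_0$–probability tending to one, none of these tests rejects. By (2) and (3), the sum of the corresponding $\bar B_j$ has expectation $o(1)$ on that event. With Lemma 1 we obtain, uniformly over designs,
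$$\sum_{1\le j\le k-m_1}\bar B_j=o_P(1).\tag{17}$$

*The range $d\ge\log^2n$.* Under $M_0$, the usual $F$ statistic of the full model is at most $5/4$ with probability tending to one. Under $P_{\gamma,g}$ with $m<m_1$ and $g\ge1/2$, it is at least $\frac32(\chi_j^2/k)/(\chi_d^2/d)$. It is then at most $5/4$ with probability at most $e^{-cd}+e^{-ck}$. By (2), (3) and (17), $\mathcal S=o_P(1)$ for all three Bayes factors.

*A factorization.* From now on $d<\log^2n$. Let $V\sim\chi_d^2$ be the residual sum of squares of the full model, and put $v=V/\|y\|^2$. Then $Nv=V+o_P(1)$, and $v$ is independent of $\tilde u$. Put $Z_\gamma=\tilde u^\top R_\gamma\tilde u$ and $\tilde g=g(1-v)/(1+gv)$. Since $u^\top R_\gamma u=v+(1-v)Z_\gamma$, formula (1) becomes
$$B_\gamma(g)=\psi_m(g)\,(1+\tilde gZ_\gamma)^{-d/2}\,\tilde B_\gamma(\tilde g),\qquad\psi_m(g)=\frac{(1+g)^{d/2}}{(1+gv)^{(N-m)/2}},\tag{18}$$
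where $\tilde B_\gamma$ is (1) computed from $\tilde u$ in dimension $k$. In particular,
$$E_0\{\bar B_{k-m}(g)\mid v\}\le\psi_m(g).\tag{19}$$
The function $\psi_m$ decreases wherever $d(1+gv)\le(N-m)v(1+g)$.

*Part (i).* Let $d\ge1$. With probability tending to one, $Nv\ge1/\log n$. On this event, for $m<m_1$, the function $\psi_m$ decreases on $g\ge n^{1/4}$ and is at most $\exp(-cn^{1/4}/\log n)$ there. Moreover $\Pi_j(g<n^{1/4})\le2\exp(-n^{3/4}/2)$. Hence (3), (17) and (19) give $\mathcal S=o_P(1)$.

*Part (ii).* Put $\mathcal D=\log n+d\log2-V$, so that $p_n=\Pr(\mathcal D<0)$. We have
$$\Pr\{|\mathcal D|\le(\log n)^{1/4}\}\to0.\tag{20}$$
For $d\le\log n$ this follows from Chebyshev's inequality. For $d>\log n$ it holds because the density of $V$ is $O(d^{-1/2})$.

To show that $\mathcal P_n\ge p_n-o(1)$, we may assume $d>\log n$. Then $Nv/d\to1$ in probability. So, with probability tending to one, every $\psi_m$ with $m<m_1$ decreases on $g\ge1$, a set that contains the support of $\Pi_{k-m}$. By (19), the conditional expectation of $\sum_{m<m_1}\bar B_{k-m}$ given $v$ is at most
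$$\sum_{m<m_1}\psi_m(1)\le\exp\{\mathcal D/2+O_P(\log\log n)\}.$$
By (17) and (20), $\mathcal S\,1\{\mathcal D<0\}=o_P(1)$ uniformly over designs. This gives the inequality.

For the reverse inequality take an orthogonal design. Consider $m\le\sqrt k/\log k$ and $g\in I_n=[1,1+\log^{-2}n]$, for which $\Pi_{k-m}(I_n)\ge c/\log n$. The function $\tilde B_\gamma$ decreases in $Z_\gamma$ and has mean one, so $E_0(\tilde B_\gamma Z_\gamma\mid v)\le m/k$. Omitting the middle factor in (18) therefore changes $B_\gamma(g)/\psi_m(g)$ by at most $dm/k=o(1)$ in mean. Lemma 3(i), in dimension $k$, now gives
$$E_0\big|\bar B_{k-m}(g)/\psi_m(g)-1\big|\to0\tag{21}$$
uniformly in these $m$ and $g$. Also $2\log\psi_m(g)\ge d\log2-V-O_P(1)$, uniformly. Integrating over $I_n$ and summing over $m$, we obtain
$$\log\mathcal S\ge\mathcal D/2-O_P(\log\log n).$$
By (20), $\Pr(M_0\mid y,X)\,1\{\mathcal D>0\}=o_P(1)$. Hence $E_0\Pr(M_0\mid y,X)\le p_n+o(1)$. $\square$

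*Proof of Corollary 1.* Under the $\mathrm{Beta}(1,\beta)$ prior with $\beta\ge1$, the term $\bar B_{k-m}$ of $\mathcal S$ is multiplied by
$$\frac{k!\,\Gamma(m+\beta)}{m!\,\Gamma(k+\beta)}\asymp\Big(\frac{m+1}k\Big)^{\beta-1}.$$
This weight is at most one, so Lemma 1 and (17) still apply. The remaining terms have total expectation $O(m_1^\beta/k^{\beta-1})$, which tends to zero if $\beta>2$.

If $\beta<2$ and $d=0$, take an orthogonal design. Then $\psi_m=1$, and by (21) the weighted sum is at least $ck^{1-\beta/2}/(\log k)^{\beta+1}$ with probability tending to one. This bound diverges. $\square$

### A.5 Proof of Theorem 2

Put $f=k-N$.

*Part (i).* Take $c_1=c_0+1$. For $j\le J$ we have $\nu\ge d$, so $\nu^2\ge f\sqrt n(\log n)^{2c_1}$ and $\nu\ge\sqrt n(\log n)^{c_1}$. It follows that
$$\frac{\nu^2}{h}=\frac{\nu^2}{f+\nu}\ge\tfrac12\sqrt n(\log n)^{c_1}.$$
Lemma 2 therefore applies to every $j$ with $n/\log^2n<j\le J$. With $P_0$–probability at least $1-N^{-2}$, none of the tests rejects. By (2) and (3), the sum of these $\bar B_j$ has expectation $o(1)$ on that event. Lemma 1 handles the other terms, so $\mathcal S=o_P(1)$ uniformly over designs.

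*Part (ii).* Use the random design of Lemma 3. Put $\nu_1=\lceil d_*/\log^4n\rceil$ and consider the dimensions $j=N-\nu$ with $\nu_1\le\nu\le2\nu_1$. All of them belong to the class.

If $f\le\sqrt N/\log N$, these dimensions lie in range (i) of Lemma 3, and $\Pi_j(g\le2)\to1/2$ for the intrinsic priors.

If $f>\sqrt N/\log N$, then $\nu^2\le Cf\sqrt n/\log^7n$ and $\nu^2/h^2\le C/\log^6n$. These dimensions then lie in range (ii), and $\Pi_j(g\le N^2)\to1$ for all three priors.

In either case, integrate the conclusion of Lemma 3 over the stated values of $g$ and sum over $\nu$. We find that $\mathcal S\ge\nu_1/4$ with probability tending to one, jointly over $X$ and $y$. Since $\nu_1\to\infty$, the average of $E_0\Pr(M_0\mid y,X)$ over $X$ tends to zero, and so does $\mathcal P_n$. $\square$
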